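# Optimal viscosity approximation for a sequence of quasi-nonexpansive mappings under general error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many evaluations are needed to approximate, in norm, the limit of the viscosity method for a sequence $\{S_i\}$ of quasi-nonexpansive mappings with $I-S_i$ demiclosed at $0$. The Hilbert space is infinite-dimensional, the data are normalized, and the distance to the common fixed point set is bounded by a function $\Phi$ of the residuals. This function need only be monotone and satisfy $\Phi(\lambda r)\ge\lambda\Phi(r)$ for $0<\lambda\le1$ and $\Phi(1,1,\dots)\ge1$. For both deterministic and randomized methods, the number is $\varepsilon^{-2}m_\Phi(\varepsilon^2)$, up to constant factors in front of this expression, of $\Phi$ and of the argument $\varepsilon^2$. Here $m_\Phi$ is given by the deterministic or randomized version of an elementary search game. The deterministic bound is attained by one algorithm which uses $\Phi$ only to order the mappings, and which converges strongly without any error bound. As applications, we find the optimal exponents under Hölder error bounds for finite families and for infinite families with noncritical power weights.

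*Keywords:* Quasi-nonexpansive mapping, viscosity approximation, error bound, optimal rate, oracle complexity.

*2020 MSC:* 47H09, 47J25, 65Y20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $S:C\to C$ is quasi-nonexpansive if it has fixed points and $\|Sx-p\|\le\|x-p\|$ for $x\in C$ and $p\in Fix(S)$. The mapping $I-S$ is demiclosed at $0$ if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ force $Sx=x$.

Moudafi [10] showed that a contraction $f$ can be used to select a fixed point of a nonexpansive mapping $S$, through the iteration
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n.$$
Maingé [9] obtained strong convergence for relaxations of demiclosed quasi-nonexpansive mappings. Aoyama and Kohsaka [1] allowed both mappings to vary with $n$, and required contractivity only with respect to the common fixed point set $\Omega$.

Zhang and Wang [16] treated an arbitrary sequence of such mappings by the scheme
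$$x_{n+1}=\alpha_nf_n(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)\big((1-\lambda_n)x_n+\lambda_nS_ix_n\big).\tag{1.1}$$
They proved strong convergence to the fixed point $\omega$ of $P_\Omega\circ f_1$, and compared the speeds of three choices of $\{\alpha_n\}$ numerically. In (1.1) one sequence controls both the viscosity term and the weight of each mapping, and step $n$ evaluates $n$ mappings. This raises a basic question: how should evaluations be divided among infinitely many mappings, and how fast can $\omega$ then be approached?

No uniform rate exists without a regularity assumption. Körnlein [8] and Kohlenbach and Pinto [7] obtained rates of metastability instead, and [7] also transfers rates from Halpern's iteration to its viscosity version. Under regularity assumptions, Borwein, Li and Tam [4] and Kohlenbach, López-Acedo and Nicolae [6] gave rates of convergence to an unspecified solution. Barros, Guigues, Behling and Santos [2] recently obtained rates for Halpern's iteration for best approximation in $\mathbb R^n$ under Hölder error bounds. The preprint [17] studies weight-dependent rates for a viscosity scheme with countably many mappings. These results concern particular schemes or classes of schemes.

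We answer the question over all methods, for a general error bound
$$\operatorname{dist}(x,\Omega)\le\Phi\big(\|x-S_1x\|,\|x-S_2x\|,\dots\big).\tag{1.2}$$
Under the normalization and the mild conditions on $\Phi$ in Section 2, Theorem 3.2 shows that accuracy $\varepsilon$ costs $\varepsilon^{-2}m_\Phi(\varepsilon^2)$ evaluations in infinite dimensions, up to the constant factors displayed there. For deterministic methods, $m_\Phi(\delta)$ is the least $m$ such that
$$\Phi\Big(\big(\delta\sqrt{\min\{\pi(i)/m,1\}}\big)_{i\ge1}\Big)<\delta\quad\text{for some permutation }\pi\text{ of }\mathbb N.\tag{1.3}$$
Thus an optimal deterministic method needs an ordering of the mappings but no weights. It scans them in that order and uses the first one whose residual exceeds a threshold proportional to the square root of its position.

For example, let $\Phi(r)=\|(i^{-s}r_i)_i\|_{\ell^p}^\gamma$ with $0<\gamma<1$ and $s>1/p$. Apart from one critical value of $s$ in each case, the optimal number of evaluations has order
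$$\varepsilon^{-2-\frac{2(1-\gamma)}{\gamma\beta}},\qquad
\beta=\begin{cases}\min\{\frac12,\,s-\frac1p\}&\text{for deterministic methods},\\ \min\{\frac12,\,s\}&\text{for randomized methods}.\end{cases}$$

Several ingredients are borrowed. The projection step is Haugazeau's [5]; see also [3]. Freezing the contraction to obtain a constant anchor follows Suzuki [12] and Körnlein [8]. Our hard problems develop the maximum-of-coordinates example of Nemirovsky and Yudin [11], which is the origin of the factor $\varepsilon^{-2}$. The randomized lower bound uses Yao's principle [15] and an accounting argument like Weber's for bandits [13]. For finite sums of convex functions, tight deterministic and randomized bounds are due to Woodworth and Srebro [14].

## 2. Preliminaries

Fix $\theta\in[0,1)$. A *problem* consists of $C$, a starting point $x_1\in C$, and mappings $S_i,f_n:C\to C$ satisfying the hypotheses of [16]:

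- **(A1)** Each $S_i$ is quasi-nonexpansive, $I-S_i$ is demiclosed at $0$, and $\Omega=\bigcap_iFix(S_i)\neq\emptyset$.
- **(A2)** $\|f_n(x)-f_n(p)\|\le\theta\|x-p\|$ and $f_n(p)=f_1(p)$ for all $x\in C$, $p\in\Omega$ and $n\in\mathbb N$.

The set $\Omega$ is closed and convex, and $P_\Omega\circ f_1$ has a unique fixed point $\omega$. We write
$$d(x)=\operatorname{dist}(x,\Omega),\qquad r_i(x)=\tfrac12\|x-S_ix\|,\qquad h(x)=\langle f_1(\omega)-\omega,x-\omega\rangle,$$
and $r(x)=(r_i(x))_i$. Then $r_i\le d$ on $C$, and $h\le0$ on $\Omega$.

The problem is *normalized* if $\|x_1-\omega\|\le1$ and $\|f_1(\omega)-\omega\|\le1-\theta$. This amounts to a choice of the unit of length. In that case every $f_n$ maps
$$B=\{x\in C:\|x-\omega\|\le1\}$$
into itself, and $h\le d\le1$ on $B$.

Let $u\in C$. We call $z\in C$ *outer for* $u$ if $\langle u-z,p-z\rangle\le0$ for all $p\in\Omega$. In particular, $u$ is outer for itself. To *cut* an outer point $z$ with $S_i$ means to replace it by $z^+=P_Du$, where
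$$D=\{y\in C:\ \langle u-z,y-z\rangle\le0,\ \|S_iz-y\|\le\|z-y\|\}.$$
When $C=H$, this projection has a closed form [3, 5].

**Lemma 2.1** ([3, 5]). *Let $z$ be outer for $u$. Then:*

(i) *$\|z-p\|^2\le\|u-p\|^2-\|u-z\|^2$ for all $p\in\Omega$;*

(ii) *$z^+$ is outer for $u$, and $\|u-z^+\|^2\ge\|u-z\|^2+r_i(z)^2$.*

*Proof.* Expanding $\|u-p\|^2$ gives (i). Since $\Omega\subset D$, the point $z^+$ is outer. The first inequality defining $D$ gives $\|u-z^+\|^2\ge\|u-z\|^2+\|z-z^+\|^2$. The second gives $\|z-S_iz\|\le2\|z-z^+\|$. □

By (i), all points that are outer for some $u\in B$ lie in $B$.

**Lemma 2.2.** *If $x\in C$, $u=f_n(x)$ and $z\in H$, then*
$$\|u-\omega\|^2-\|u-z\|^2\le\theta^2\|x-\omega\|^2+2h(z).$$

*Proof.* The left side equals $2h(z)+2\langle u-f_n(\omega),z-\omega\rangle-\|z-\omega\|^2$, which is at most $2h(z)+\|f_n(x)-f_n(\omega)\|^2$. □

A *gauge* is a function $\Phi:[0,\infty)^{\mathbb N}\to[0,\infty]$ that is nondecreasing for the coordinatewise order and satisfies
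$$\Phi(\lambda r)\ge\lambda\Phi(r)\quad(0<\lambda\le1),\qquad\Phi(1,1,\dots)\ge1.$$
A *$\Phi$-problem* is a normalized problem for which (1.2) holds on $B$. Since $\Phi(2r)\le2\Phi(r)$, every $\Phi$-problem satisfies
$$d(x)\le2\Phi(r(x))\qquad(x\in B).\tag{2.1}$$

A *method* may know $C,\theta,\Phi,x_1$ and $\{f_n\}$, and may perform arbitrary computations. It learns about $\{S_i\}$ only through *evaluations*: it chooses a pair $(i,x)$ and receives $S_ix$. A randomized method is a deterministic method depending measurably on a random seed.

Let $Q^{\rm det}_\Phi(\varepsilon)$ be the least $Q$ such that some deterministic method, using at most $Q$ evaluations, returns a point within $\varepsilon$ of $\omega$ on every $\Phi$-problem in $H$. Define $Q^{\rm ran}_\Phi(\varepsilon)$ in the same way for randomized methods that succeed with probability at least $2/3$. The least element of the empty set is $\infty$.

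We now describe the search game. Let $m\in\mathbb N$ and $0<\delta\le1$. A *profile* is a sequence $k\in\{1,\dots,m\}^{\mathbb N}$. It is *admissible* if
$$\Phi\big(\delta\sqrt{k/m}\big)\ge\delta,$$
where operations on sequences are coordinatewise. The constant profile $m$ is always admissible.

A *search rule* reads entries of $k$ one at a time, adaptively, and stops after $\tau$ readings, where $1\le\tau\le m$. Let $G$ be the largest entry read. The rule *wins* if
$$\mathbb E(G-\tau)\ge1\quad\text{for every admissible profile}.$$
Let $m^{\rm det}_\Phi(\delta)$ and $m^{\rm ran}_\Phi(\delta)$ be the least $m$ for which a deterministic, respectively randomized, rule wins. Both are at least $2$.

**Lemma 2.3.** *A winning deterministic rule exists if and only if (1.3) holds.*

*Proof.* Condition (1.3) says that the profile $\min\{\pi,m\}$ is not admissible. By monotonicity, each admissible $k$ then has an entry with $\pi(i)<k_i\le m$. Read the entries in increasing order of $\pi(i)$, and stop at the first such entry or after $m$ readings. This rule wins.

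Conversely, run a winning deterministic rule, giving the value $j$ to the $j$th distinct entry that it reads. Extend this assignment to a permutation $\pi$. On the profile $\min\{\pi,m\}$ we have $G\le\tau$, so this profile is not admissible. □

## 3. Main results

Throughout this section we set
$$\rho=\frac{1+\theta^2}2,\qquad\Lambda=\frac6{1-\theta^2}.$$
Thus $\frac12\le\rho<1$, $\Lambda\ge6$, $1-\rho=3/\Lambda$ and $\theta^2\Lambda+3=\rho\Lambda$.

For $u\in C$ and a real number $N\ge1$, define $\mathcal A_N(u)$ by the following procedure. Start with $z=u$ on level $j=0$, and put $\sigma_j=2^{-j}$.

1. Evaluate $S_1z,S_2z,\dots$ in turn, for indices $i\le\sigma_jN$, until an index with $r_i(z)^2\ge i\sigma_j/N$ appears.
2. If one appears, cut $z$ with $S_i$ and begin a new scan on the same level. Otherwise the level is *completed*, and we begin a new scan on level $j+1$.
3. Return the current $z$ when $\sigma_jN<1$, or when one more evaluation would raise the total for the levels $j\ge1$ above $4\Lambda N$.

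Our iteration is
$$x_{n+1}=\mathcal A_{\rho^{-n}}\big(f_n(x_n)\big),\qquad n\ge1.\tag{3.1}$$
Its only parameter is $\theta$.

For a normalized problem and $0<\delta\le1$, let $\kappa(\delta)$ be the least $m\in\mathbb N$ such that
$$\text{every }x\in B\text{ with }h(x)\ge\delta\text{ has an index }i\le m\text{ with }r_i(x)\ge h(x)\sqrt{i/m}.\tag{3.2}$$
The function $\kappa$ is nonincreasing. The first theorem needs no error bound.

**Theorem 3.1.** *Assume (A1) and (A2). Then the sequence (3.1) converges strongly to $\omega$. If the problem is normalized, then $\kappa(\delta)<\infty$ for all $\delta\in(0,1]$. In this case, for $0<\varepsilon\le1$, after at most*
$$2\Lambda^3\varepsilon^{-2}\kappa(\varepsilon^2/\Lambda)$$
*evaluations, the current iterate and all later iterates of (3.1) are within $\varepsilon$ of $\omega$.*

**Theorem 3.2.** *Let $H$ be infinite-dimensional, let $\Phi$ be a gauge, and let $0<\varepsilon\le1/12$. For $*\in\{{\rm det},{\rm ran}\}$,*
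$$\frac{m^*_\Phi(128\varepsilon^2)}{1536\,\varepsilon^2}\ \le\ Q^*_\Phi(\varepsilon)\ \le\ 342\Lambda^3\,\frac{m^*_{2\Phi}\big(\varepsilon^2/(6\Lambda)\big)}{\varepsilon^2}.$$
*When finite, the deterministic upper bound is achieved by (3.1), with the mappings listed in the order given by (1.3) for $2\Phi$ and $\delta=\varepsilon^2/(6\Lambda)$.*

We begin with one step of (3.1). Put $u=f_n(x_n)$, and let $z$ be any point visited during the computation of $x_{n+1}$. Cuts increase the distance from $u$, so Lemmas 2.1 and 2.2 give
$$\|x_{n+1}-\omega\|^2\le\|u-\omega\|^2-\|u-z\|^2\le\theta^2\|x_n-\omega\|^2+2h(z).\tag{3.3}$$
A scan on level $j$ that ends with a cut at index $i$ costs $i$ evaluations and increases $\|u-z\|^2$ by at least $i\sigma_j/N$. Hence, if level $j$ starts at $z$, completing it costs at most
$$\sigma_jN+\frac N{\sigma_j}\big(\|u-\omega\|^2-\|u-z\|^2\big)\tag{3.4}$$
evaluations. In particular, level $0$ is always completed and the procedure terminates.

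**Lemma 3.3.** *Let the problem be normalized and let $0<\delta\le1$. If $N=\rho^{-n}\ge\kappa(\delta)/\delta$ and $\|x_n-\omega\|^2\le\Lambda\delta$, then $\|x_{n+1}-\omega\|^2\le\rho\Lambda\delta$.*

*Proof.* All points visited lie in $B$. Let $m=\kappa(\delta)$, and choose $J$ with $\delta\le\sigma_J<2\delta$. For $j\le J$ we have $\sigma_jN\ge m$.

Suppose that level $j\le J$ is completed at $z_j$. If $h(z_j)\ge\delta$, the index supplied by (3.2) was examined in the last scan, so
$$h(z_j)^2\,\frac im\le r_i(z_j)^2<\frac{i\sigma_j}N.$$
Since $m/N\le\delta\le\sigma_j$, we obtain in every case
$$h(z_j)\le\sqrt{\sigma_j\delta}.\tag{3.5}$$
By (3.3)–(3.5), the levels $1,\dots,J$ together cost at most
$$N\sum_{j=1}^J\Big(\sigma_j+\frac{\Lambda\delta+2\sqrt{2\sigma_j\delta}}{\sigma_j}\Big)\le N\Big(1+2\Lambda+\frac{2\sqrt2}{1-2^{-1/2}}\Big)\le4\Lambda N.$$
Thus level $J$ is completed. Applying (3.3) and (3.5) to $z_J$ gives
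$$\|x_{n+1}-\omega\|^2\le(\theta^2\Lambda+2\sqrt2)\delta\le\rho\Lambda\delta.\qquad□$$

*Proof of Theorem 3.1.* By Lemma 2.1(i), every point $z$ visited in step $n$ satisfies
$$\|z-\omega\|\le\|f_n(x_n)-\omega\|\le\theta\|x_n-\omega\|+\|f_1(\omega)-\omega\|.$$
Hence all these points stay in a bounded set.

Let $y_n$ be the point at which level $0$ is completed in step $n$. Then $r_i(y_n)^2<i\rho^n$ for $i\le\rho^{-n}$. By demiclosedness, all weak cluster points of $\{y_n\}$ lie in $\Omega$, so $\limsup_nh(y_n)\le0$. Now (3.3) gives
$$\limsup_n\|x_n-\omega\|^2\le\theta^2\limsup_n\|x_n-\omega\|^2,$$
and therefore $x_n\to\omega$.

Let the problem be normalized. If $\kappa(\delta)=\infty$, then for each $m$ there is $v_m\in B$ with $h(v_m)\ge\delta$ and $r_i(v_m)<\sqrt{i/m}$ for $i\le m$. A weak cluster point of $\{v_m\}$ lies in $\Omega$ and satisfies $h\ge\delta$, which is impossible.

Finally, put $\delta=\varepsilon^2/\Lambda$, $m=\kappa(\delta)$ and $\delta_n=\max\{m\rho^n,\delta\}$. We claim that
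$$\|x_n-\omega\|^2\le\Lambda\delta_n\qquad(n\ge1).$$
Since $x_n\in B$, this holds whenever $\delta_n\ge1/2$. That covers $n=1$, and also the passage from $n$ to $n+1$ when $\delta_n>1$. When $\delta_n\le1$, we have $\rho^{-n}\ge m/\delta_n\ge\kappa(\delta_n)/\delta_n$. Lemma 3.3 and the inequality $\rho\delta_n\le\delta_{n+1}$ then complete the induction.

Let $n_0$ be the first index with $m\rho^{n_0}\le\delta$. Then $\|x_n-\omega\|\le\varepsilon$ for $n\ge n_0$. By (3.4), step $n$ costs at most $(4\Lambda+2)\rho^{-n}$ evaluations. Thus computing $x_{n_0}$ costs at most
$$\frac{4\Lambda+2}{1-\rho}\cdot\frac m\delta\le\frac{2\Lambda^3m}{\varepsilon^2}.\qquad□$$

Three more lemmas are needed for Theorem 3.2. The first turns a winning randomized rule into an approximate projection.

**Lemma 3.4.** *Consider a $\Phi$-problem. Let $u\in B$, $0<\delta\le\delta'\le1$ and $m=m^{\rm ran}_{2\Phi}(\delta)<\infty$. With at most $1026m/\delta'$ evaluations, one can compute a random point $z$, outer for $u$, such that*
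$$\mathbb E\big(d(u)^2-\|u-z\|^2\big)\le5\delta'.$$

*Proof.* Put $\Psi=2\Phi$ and $\Delta(z)=d(u)^2-\|u-z\|^2$. For an outer point $z$ we have $\|u-z\|\le d(u)\le1$ and $d(u)-\|u-z\|\le d(z)$. Hence
$$0\le\Delta(z)\le\min\{1,2d(z)\}.$$

A *search at scale* $\sigma\ge\delta$ applies the winning rule to the profile
$$k_i=\max\big\{1,\ \big\lceil m\min\{1,r_i(z)^2/\sigma^2\}\big\rceil\big\},$$
and then cuts $z$ with a mapping that gave the largest entry read. This costs $\tau$ evaluations and decreases $\Delta$ by at least $\sigma^2(G-1)/m$.

If $\Delta(z)\ge2\sigma$, then $d(z)\ge\sigma$, and so $\sqrt{k_i/m}\ge r_i(z)/d(z)$. By (2.1),
$$\Psi\big(\delta\sqrt{k/m}\big)\ge\frac\delta{d(z)}\Psi(r(z))\ge\delta.$$
The profile is therefore admissible, and the conditional expected decrease of $\Delta$ is at least $(\sigma^2/m)\mathbb E\tau$.

A *block at scale* $\sigma$ repeats such searches until at least $m$ evaluations have been made. It contains at most $m$ searches and fewer than $2m$ evaluations. Suppose that it starts with $\Delta\ge4\sigma$, and let $p$ be the probability that $\Delta$ falls below $2\sigma$ during the block. The expected decrease is at least $2\sigma p$. Summing the preceding estimate over the searches begun with $\Delta\ge2\sigma$ shows that it is also at least $\sigma^2(1-p)$. Since $\sigma\le1/4$, it is at least $\sigma^2/2$.

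Start at $z=u$ and run $\lceil512/\delta'\rceil$ blocks. For each block, choose the scale $4^j\delta'$ independently with probability $2^{-j-1}$, $j\ge0$. If a block starts with $4^{j+1}\le\Delta/\delta'<4^{j+2}$, the expected decrease of $\Delta/\delta'$ is at least
$$\frac{8^j\delta'}4\ge\frac{\delta'}{256}\Big(\frac\Delta{\delta'}\Big)^{3/2}.$$
Let $b_t$ be the value of $\mathbb E\Delta/\delta'-4$ after $t$ blocks. Since $\Delta$ never increases, Jensen's inequality gives
$$b_{t+1}\le b_t-\frac{\delta'}{256}(b_t)_+^{3/2}.$$
As long as $b_{t+1}>0$, convexity yields $b_{t+1}^{-1/2}\ge b_t^{-1/2}+\delta'/512$. Hence the last $b_t$ is at most $1$. The number of evaluations is at most $2m\lceil512/\delta'\rceil\le1026m/\delta'$. □

We next construct the hard problems. Fix $0<\varepsilon\le1/12$ and $m\in\mathbb N$, and set
$$\delta=128\varepsilon^2,\qquad L=\Big\lfloor\frac1{32\varepsilon^2}\Big\rfloor,\qquad\eta=\frac1{L+1},\qquad\ell=Lm.$$
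Then $4\eta<\delta\le1$ and $L\ge1/(64\varepsilon^2)$.

Let $M$ be a large integer. Choose orthonormal vectors $e_0$ and $v_{j,a}$, where $1\le j\le\ell$ and $1\le a\le M$. For $\xi\in\{1,\dots,M\}^\ell$, put $e_j=v_{j,\xi_j}$. For $J\subset\{1,\dots,\ell\}$, let
$$\Omega_J=\Big\{x\in H:\ \langle x,e_0\rangle\le\eta,\ \ \langle x,e_j\rangle\ge\frac{\langle x,e_0\rangle}{\sqrt m}\ \text{ for }j\in J\Big\},\qquad\Omega=\Omega_{\{1,\dots,\ell\}}.$$

The *ranking* $R(x)$ lists $1,\dots,\ell$ in increasing order of $\langle x,e_j\rangle$, with ties broken by index. To each possible ranking $R$, assign a profile $k^R$ that is admissible for $(\Phi,m,\delta)$. Define two sets of indices:

- $J_1(i,x)$ consists of the first $k_i^{R(x)}$ indices of $R(x)$.
- $J_0(x)=\{1\le j\le\ell:\langle x,e_j\rangle<-\eta/\sqrt m\}$ if $\|x\|\le2$, and $J_0(x)=\emptyset$ otherwise.

Finally, take $C=H$, $x_1=e_0$, and
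$$f_n(x)=\theta x+(1-\theta)e_0,\qquad S_ix=2P_{\Omega_J}x-x\quad\text{with }J=J_0(x)\cup J_1(i,x).\tag{3.6}$$

**Lemma 3.5.** *The data (3.6) form a $\Phi$-problem with $Fix(S_i)=\Omega$ for every $i$. Its solution is*
$$\omega_\xi=\eta\Big(e_0+\frac1{\sqrt m}\sum_{j=1}^\ell e_j\Big).$$

*Proof.* Fix $x$ and $i$. Write $k=k_i^{R(x)}$, $z=P_{\Omega_J}x$ and $g=\|x-z\|$. The vector $z-x$ lies in the span of $e_0$ and the $e_j$ with $j\in J$. Put
$$b=\max_{j\in J_1(i,x)}\langle x,e_j\rangle,\qquad a=\Big(\frac{\langle z,e_0\rangle}{\sqrt m}-b\Big)_+.$$
If $a>0$, then $\langle z-x,e_j\rangle\ge a$ for all $j\in J_1(i,x)$. So in every case $g\ge a\sqrt k$.

For $j\notin J$ we have $\langle z,e_j\rangle=\langle x,e_j\rangle\ge b$. Therefore $z-a\sqrt m\,e_0\in\Omega$, and
$$d(x)\le g+a\sqrt m\le2g\sqrt{m/k}.$$
That is,
$$\|x-S_ix\|\ge d(x)\sqrt{k_i^{R(x)}/m}.\tag{3.7}$$
If $\|x\|\le2$, the definition of $J_0(x)$ also gives $z-2\eta e_0\in\Omega$. Thus $d(x)\le g+2\eta$, and
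$$\|x-S_ix\|\ge d(x)\qquad\text{when }\|x\|\le2\text{ and }d(x)\ge4\eta.\tag{3.8}$$

Each reflection $2P_{\Omega_J}-I$ is nonexpansive and fixes $\Omega$. Together with (3.7), this shows that $Fix(S_i)=\Omega$ and that $S_i$ is quasi-nonexpansive. Demiclosedness follows from (3.7) and the weak lower semicontinuity of $d$.

The solution is $P_\Omega e_0$. A point $x\in\Omega$ with $\langle x,e_0\rangle=t$ satisfies $\|x-e_0\|^2\ge(1-t)^2+Lt_+^2$. The right side is least at $t=\eta$, and $\omega_\xi$ attains this value. Since $0\in\Omega$, we have $\|e_0-\omega_\xi\|\le1$, so the problem is normalized. Also $\|\omega_\xi\|^2=\eta$, so $\|x\|\le2$ on $B$.

It remains to check (1.2) on $B$. If $d(x)\ge4\eta$, use (3.8) and $\Phi(t,t,\dots)\ge t$ for $0<t\le1$. If $0<d(x)<4\eta$, use (3.7) and
$$\Phi\Big(d(x)\sqrt{k^{R(x)}/m}\Big)\ge\frac{d(x)}\delta\,\Phi\Big(\delta\sqrt{k^{R(x)}/m}\Big)\ge d(x).\qquad□$$

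For a run of a method on (3.6), let $V$ be the size of the union of the sets $J_1(i,x)$ over all evaluations $(i,x)$.

**Lemma 3.6.** *Fix $Q$. If $M$ is large enough in terms of $\varepsilon,m,Q$, then every deterministic method with at most $Q$ evaluations has a set $E$ of at most $M^\ell/20$ parameters with the following property. For every assignment of profiles, a run with $V\le\ell/2$ and output within $\varepsilon$ of $\omega_\xi$ has $\xi\in E$.*

*Proof.* The answer to $(i,x)$ is determined by $x$ and the set of vectors $\{e_j:j\in J\}$. We count the answer sequences with $V\le\ell/2$.

There are at most $2^{\ell Q}$ choices for the sequence of sets $J_1$, padded with empty sets if the method stops early. There are then at most $M^{\ell/2}$ choices for $\xi$ on their union. At each evaluation, $x$ is determined by the earlier answers. If $\|x\|\le2$, at most $4m/\eta^2$ of the vectors $v_{j,a}$ satisfy $\langle x,v_{j,a}\rangle<-\eta/\sqrt m$. So there are at most $2^{4m/\eta^2}$ choices for $\{e_j:j\in J_0(x)\}$. Consequently there are at most $\Gamma M^{\ell/2}$ possible outputs, where $\Gamma$ depends only on $\varepsilon,m,Q$.

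If $\xi$ and $\xi'$ differ in $t$ places, then $\|\omega_\xi-\omega_{\xi'}\|^2=2\eta^2t/m$. If both solutions are within $\varepsilon$ of one output, it follows that
$$t\le2\varepsilon^2m(L+1)^2\le8\varepsilon^2L\ell\le\ell/4.$$
Thus one output serves at most $2^\ell M^{\ell/4}$ parameters. Altogether at most $2^\ell\Gamma M^{3\ell/4}$ parameters are served, which is at most $M^\ell/20$ for large $M$. □

*Proof of Theorem 3.2.* For the upper bounds, put $\delta=\varepsilon^2/(6\Lambda)$ and $\Psi=2\Phi$. We may assume that $m=m^*_\Psi(\delta)$ is finite.

*Deterministic upper bound.* Renumber the mappings, and the arguments of $\Psi$, so that the permutation in (1.3) is the identity. Let $x\in B$ with $h(x)\ge\delta$, so that $d(x)\ge h(x)\ge\delta$. Suppose that $r_i(x)<d(x)\sqrt{i/m}$ for all $i\le m$. Since $r_i(x)\le d(x)$ for every $i$, (2.1) gives
$$\delta\le\Psi\Big(\frac\delta{d(x)}r(x)\Big)\le\Psi\Big(\big(\delta\sqrt{\min\{i/m,1\}}\big)_i\Big)<\delta,$$
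a contradiction. Hence $\kappa(\varepsilon^2/\Lambda)\le\kappa(\delta)\le m$, and Theorem 3.1 applies.

*Randomized upper bound.* As long as $\rho^n\ge\delta$, let $x_{n+1}$ be the point given by Lemma 3.4 for $u=f_n(x_n)$ and $\delta'=\rho^n$. Lemma 2.2 with $z=P_\Omega u$ gives
$$\|u-\omega\|^2-d(u)^2\le\theta^2\|x_n-\omega\|^2.$$
By Lemma 2.1(i),
$$\mathbb E\|x_{n+1}-\omega\|^2\le\theta^2\,\mathbb E\|x_n-\omega\|^2+5\rho^n.$$
Induction gives $\mathbb E\|x_n-\omega\|^2\le2\Lambda\rho^n$. The last point therefore has mean square error at most $2\Lambda\delta=\varepsilon^2/3$. By Markov's inequality it is within $\varepsilon$ of $\omega$ with probability at least $2/3$. The cost is at most
$$\frac{1026m}{(1-\rho)\delta}=\frac{2052\Lambda^2m}{\varepsilon^2}\le\frac{342\Lambda^3m}{\varepsilon^2}.$$

For the lower bounds, put $\delta=128\varepsilon^2$, take any positive integer $m<m^*_\Phi(\delta)$, and use the problems (3.6). We show that no method with $Q\le\ell/12$ evaluations succeeds. This suffices, because $\ell\ge m/(64\varepsilon^2)$ and we may take $m=m^*_\Phi(\delta)-1\ge m^*_\Phi(\delta)/2$. If $m^*_\Phi(\delta)=\infty$, we let $m\to\infty$.

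Choose $M$ by Lemma 3.6. For a ranking $R$, let $\tau_R$ be the number of evaluations at points with that ranking. Let $G_R$ be the largest entry of $k^R$ that is used, with $G_R=0$ if $\tau_R=0$. The sets $J_1$ belonging to one ranking are nested, so
$$V\le\sum_RG_R,\qquad\sum_R\tau_R\le Q.\tag{3.9}$$

*Deterministic lower bound.* Choose $\xi\notin E$, and define the profiles during the run: the $j$th distinct entry of $k^R$ to be used receives the value $\min\{j,m\}$. Afterwards, extend each $k^R$ to a profile $\min\{\pi_R,m\}$, where $\pi_R$ is a permutation. These profiles are admissible by Lemma 2.3, since $m<m^{\rm det}_\Phi(\delta)$. We have $G_R\le\tau_R$, and so $V\le\ell/2$. By Lemma 3.6 the method fails.

*Randomized lower bound.* For a fixed seed, only finitely many answer sequences are possible over all $\xi$ and all profiles. Hence only finitely many indices $i$ can be requested. Choose $I$ so large that, with probability at least $19/20$, all these indices are at most $I$. Call such seeds regular.

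Consider the finite game with payoff $G-\tau$ between deterministic rules that read only among the first $I$ entries and restrictions of admissible profiles to those entries. No randomized rule wins, so the value of this game is less than $1$. By von Neumann's minimax theorem, there is a finitely supported distribution $\mu$ on admissible profiles such that
$$\mathbb E_\mu(G-\tau)<1\quad\text{for each of these rules}.\tag{3.10}$$
Choose $\xi$ uniformly and each $k^R$ according to $\mu$, all independently of one another and of the seed.

Fix a regular seed, $\xi$, a ranking $R$, and all profiles except $k^R$. The run is then a deterministic procedure that reads entries of $k^R$. Whether it reads any entry at all does not depend on $k^R$.

If it does, truncating it after $m$ readings gives a search rule, with largest entry $G'$ and length $\tau'\le\tau_R$. We have $G_R\le G'+\tau_R$, since $G_R\neq G'$ implies $\tau_R>m\ge G_R$. By (3.10),
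$$\mathbb EG_R\le1+2\,\mathbb E\tau_R\le3\,\mathbb E\tau_R.$$
If no entry is read, then $G_R=\tau_R=0$.

Averaging and using (3.9), we obtain $\mathbb EV\le3Q\le\ell/4$ for every regular seed. For such a seed, $V>\ell/2$ has probability at most $1/2$. Lemma 3.6, applied to each seed, now bounds the overall probability of success by
$$\frac1{20}+\frac12+\frac1{20}<\frac23.$$
Hence the success probability is less than $2/3$ on at least one $\Phi$-problem. □

*Remark 3.7.* Iteration (3.1) does not use $\Phi$ or $\varepsilon$. A single run therefore achieves the deterministic upper bound for all accuracies and for all gauges for which the natural order is best in (1.3). This includes every gauge in Sections 4 and 5.

*Remark 3.8.* The mappings (3.6) may be discontinuous, as (A1) permits. We claim no lower bound for the smaller class of nonexpansive mappings, or in a fixed finite dimension. We have not optimized the dependence on $\theta$.

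## 4. Application to Hölder error bounds and variational inequalities

In this section and the next, $H$ is infinite-dimensional and
$$\Phi(r)=A\,|r|^\gamma,\qquad A\ge1,\quad0<\gamma\le1,$$
where $|\cdot|$ is a weighted $\ell^p$ seminorm with $|(1,1,\dots)|\ge1$. A profile is admissible exactly when
$$\big|\sqrt{k/m}\big|\ge b,\qquad b=A^{-1/\gamma}\delta^{(1-\gamma)/\gamma}\le1.\tag{4.1}$$
Replacing $\Phi$ by $2\Phi$, or $\delta$ by a constant multiple, changes $b$ only by a constant factor.

**Theorem 4.1.** *Let $q\in\mathbb N$ and $\Phi(r)=A\max_{i\le q}r_i^\gamma$. For $0<\varepsilon\le1/12$,*
$$Q^{\rm det}_\Phi(\varepsilon)\asymp Q^{\rm ran}_\Phi(\varepsilon)\asymp q\,A^{2/\gamma}\varepsilon^{2-4/\gamma},$$
*with constants depending only on $\theta$ and $\gamma$.*

*Proof.* Condition (1.3) holds for the identity when $m>q/b^2$. Hence $m^{\rm det}_\Phi(\delta)\le2q/b^2$.

Now let $m\le q/(2b^2)$. Place the value $\lceil mb^2\rceil$ at a uniformly random index in $\{1,\dots,q\}$, and the value $1$ elsewhere. All these profiles are admissible. Suppose that a deterministic rule, when it sees only ones, reads $t$ distinct entries among the first $q$. Then
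$$\mathbb E(G-1)\le mb^2\,\frac tq\le\frac t2,\qquad\mathbb E\tau\ge\max\Big\{1,\sum_{j=0}^{t-1}\Big(1-\frac jq\Big)\Big\}>\frac t2.$$
So no randomized rule wins, and $m^{\rm ran}_\Phi(\delta)>q/(2b^2)$. Since $m^{\rm ran}_\Phi\le m^{\rm det}_\Phi$, Theorem 3.2 gives the result. □

For infinite families, the decay of the weights can change the exponent, and randomization can improve it.

**Theorem 4.2.** *Let $0<\gamma<1$, $1\le p\le\infty$, $s>1/p$ and $\Phi(r)=A\|(i^{-s}r_i)_i\|_{\ell^p}^\gamma$. As $\varepsilon\to0$,*
$$Q^*_\Phi(\varepsilon)\asymp\varepsilon^{-2-\frac{2(1-\gamma)}{\gamma\beta_*}}$$
*in each of the following cases:*

(i) *$*={\rm det}$, $s-1/p\ne1/2$ and $\beta_{\rm det}=\min\{1/2,\,s-1/p\}$;*

(ii) *$*={\rm ran}$, $s\ne1/2$ and $\beta_{\rm ran}=\min\{1/2,\,s\}$.*

*Proof.* By Theorem 3.2 it suffices to show that $m^*_\Phi(\delta)\asymp b^{-1/\beta_*}$ as $b\to0$. Below, $K$ denotes constants depending only on $p$ and $s$.

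(i) The weights decrease, so by the rearrangement inequality the identity is the best permutation in (1.3). Splitting at $i=m$ gives
$$\big\|\big(i^{-s}\sqrt{\min\{i/m,1\}}\big)_i\big\|_{\ell^p}\asymp m^{-\beta_{\rm det}}.$$
Now use Lemma 2.3 and (4.1).

(ii) If $m^{-1/2}\ge b$, the constant profile $1$ is admissible, and no rule wins.

If $(2m)^{-s}\ge b$, place the value $m$ at a uniformly random index in $\{1,\dots,2m\}$, and the value $1$ elsewhere. These profiles are admissible. A rule makes at most $m$ readings, so each reading made before the special index is found finds it with conditional probability at most $1/m$. Hence
$$\mathbb E(G-1)\le\frac{m-1}m\,\mathbb E\tau<\mathbb E\tau,$$
and again no rule wins. These two cases give the lower bound.

For the upper bound, we find a probability vector $\mu$ such that every profile satisfies
$$\sum_i\mu_ik_i<2\quad\Longrightarrow\quad\big\|\big(i^{-s}\sqrt{k_i/m}\big)_i\big\|_{\ell^p}\le Km^{-\beta_{\rm ran}}.\tag{4.2}$$
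Once $Km^{-\beta_{\rm ran}}<b$, the rule that reads a single entry drawn from $\mu$ then wins.

If $s>1/2$, put $t=\min\{p,2\}$. Then $st>1$, and we take $\mu_i$ proportional to $i^{-st}$. The inequality $\|\cdot\|_{\ell^p}\le\|\cdot\|_{\ell^t}$ and Jensen's inequality give (4.2).

If $s<1/2$, then $p>2$. Take $\mu_i$ proportional to $m^{-1}(i/m)^{-2s}$ for $i\le m$, and to $m^{-1}(i/m)^{-sp}$ for $i>m$. The latter numbers are replaced by $0$ when $p=\infty$. The normalizing factor is bounded above and below independently of $m$. If $\sum_i\mu_ik_i<2$ and $p<\infty$, then
$$\sum_{i\le m}i^{-2s}\frac{k_i}m\le Km^{-2s},\qquad
\sum_{i>m}i^{-sp}\Big(\frac{k_i}m\Big)^{p/2}\le\sum_{i>m}i^{-sp}\frac{k_i}m\le Km^{-sp}.$$
For $p=\infty$ the first estimate is unchanged, and the terms in (4.2) with $i>m$ are at most $m^{-s}$. This proves (4.2). □

The upper bounds also apply to the variational inequality considered in [16].

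**Corollary 4.3.** *Let $C=H$ and assume (A1). Let $F:H\to H$ be $\nu$-strongly monotone and $L_F$-Lipschitz, with $\nu>0$. Put*
$$f_n=I-\frac\nu{L_F^2}F,\qquad\theta=\sqrt{1-\nu^2/L_F^2}.$$
*Then (3.1) converges strongly to the unique $\omega\in\Omega$ such that*
$$\langle F\omega,x-\omega\rangle\ge0\qquad(x\in\Omega).$$
*If the data form a $\Phi$-problem, the upper bounds of Theorem 3.2 hold, and so do those of Theorems 4.1 and 4.2 for the corresponding gauges.*

*Proof.* Expanding $\|f_n(x)-f_n(y)\|^2$ shows that $f_n$ is a $\theta$-contraction. The equation $\omega=P_\Omega f_1(\omega)$ is equivalent to the variational inequality. □

## 5. An example

We return to the weights of (1.1).

**Example 5.1.** Let $\{\alpha_n\}_{n\ge0}$ be a convex sequence decreasing from $\alpha_0=1$ to $0$, and let
$$\Phi(r)=A\Big(\sum_{i=1}^\infty(\alpha_{i-1}-\alpha_i)r_i^2\Big)^{\gamma/2}.$$
The partial sums of this weighted residual drive the convergence proof in [16]. The weights are nonincreasing, and
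$$\sum_{i=1}^\infty(\alpha_{i-1}-\alpha_i)\min\{i,m\}=\sum_{n=0}^{m-1}\alpha_n.$$
By Lemma 2.3 and (4.1),
$$m^{\rm det}_\Phi(\delta)=\min\Big\{m:\ \frac1m\sum_{n=0}^{m-1}\alpha_n<b^2\Big\}.$$
Thus the Cesàro means of $\{\alpha_n\}$ determine the deterministic cost.

The rule that reads the single entry $i$ with probability $\alpha_{i-1}-\alpha_i$ wins when $mb^2\ge2$. When $mb^2\le1$, the constant profile $1$ is admissible and no rule wins. Hence, whatever the sequence $\{\alpha_n\}$,
$$Q^{\rm ran}_\Phi(\varepsilon)\asymp\varepsilon^{2-4/\gamma}.$$

To compare with (1.1), apply that iteration to the constant family $S_1,S_1,\dots$. Its first $n$ steps can be simulated with $n$ evaluations of $S_1$. By Theorem 4.1 with $q=1$, guaranteeing accuracy $\varepsilon$ on the problems (3.6) requires $n\ge c\,\varepsilon^{2-4/\gamma}$ for some $c>0$. In those problems $Fix(S_1)=\Omega$, and our weights sum to $1$. So the constant family is a $\Phi$-problem for the present gauge, with the same solution.

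As written, $n$ steps of (1.1) make $n(n+1)/2$ evaluations. For any prescribed parameters, its worst-case cost is therefore at least a constant multiple of $\varepsilon^{4-8/\gamma}$.

The mappings $S_ix=x\cos(x/i)$ tested in [16] have residuals of order $|x|^3$ near their common fixed point, which corresponds to $\gamma=1/3$. Table 1 gives the worst-case orders for this exponent and the three sequences used there. The entries refer to the whole class of $\Phi$-problems, not to that one-dimensional example.

**Table 1:** Order of the number of evaluations for $\gamma=1/3$.

| $\alpha_n$ | Iteration (1.1) | Best deterministic, attained by (3.1) | Best randomized |
|---|---|---|---|
| $1/(n+1)$ | at least $\varepsilon^{-20}$ | $\varepsilon^{-10}\log(1/\varepsilon)$ | $\varepsilon^{-10}$ |
| $1/(2n+1)$ | at least $\varepsilon^{-20}$ | $\varepsilon^{-10}\log(1/\varepsilon)$ | $\varepsilon^{-10}$ |
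| $1/(\sqrt n+1)$ | at least $\varepsilon^{-20}$ | $\varepsilon^{-18}$ | $\varepsilon^{-10}$ |
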